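# Exactly minimax estimators of a continuous distribution function that keep the gain from smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous distribution function $F$ on $(0,1)$ is to be estimated under the invariant squared error loss or one of two entropy losses. Estimators are constructed that have smaller risk than the best invariant estimator for every $F$ and every sample size $n$, and are therefore minimax. Their gain in risk is at least of order $n^{-(2s+2)/(2s+1)}$ if $F$ has a bounded density which, on some interval, is positive and has a square integrable $s$-th derivative. For squared error loss and bounded densities, it is proved that a minimax estimator can asymptotically match the gain of an arbitrary estimator, provided this gain persists under small smooth perturbations of $F$ and lies between $n^{-3/2}$ and $n^{-1}$, with logarithmic margins. The same holds for the entropy losses under tail conditions.

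## 1. Introduction

The invariant problem of estimating a continuous distribution function $F$ from $n$ observations goes back to Aggarwal (1955). We consider the losses

$$L(F,d)=\int l(F(t),d(t))\,dF(t), \tag{1.1}$$

where $l$ is the squared error, the binomial entropy or the asymmetric entropy,

$$l(u,y)=(u-y)^2, \tag{1.2}$$

$$l(u,y)=u\ln\frac uy+(1-u)\ln\frac{1-u}{1-y}, \tag{1.3}$$

$$l(u,y)=\frac uy-\ln\frac uy-1. \tag{1.4}$$

Under (1.2) the best invariant estimator is $d_0=(nF_n+1)/(n+2)$, where $F_n$ is the empirical distribution function. Yu (1992), building on Yu and Chow (1991), proved that it is minimax. Mohammadi and van Zwet (2002) proved that $d_0$ is also best invariant and minimax under (1.3) and (1.4). See Jafari Jozani et al. (2014) for further losses. As the risk $R(F,d_0)$ is constant, an estimator $d$ is minimax exactly when its *gain*

$$G_n(F,d)=R(F,d_0)-R(F,d)$$

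is nonnegative for every continuous $F$.

Brown (1988) showed that $d_0$ is inadmissible under (1.2), and Yu (1989) extended this to weighted squared error losses. Brown's estimator has a gain of order $n^{-2}$. We know of no published minimax estimator with a gain of larger order.

Much larger gains are available for smooth $F$ if exact minimaxity is not required. After the early work of Read (1972), this was shown for kernel estimators by Azzalini (1981), Reiss (1981) and Falk (1983); the typical order is $n^{-4/3}$. Golubev and Levit (1996) found the best second order term over smoothness classes for quadratic loss with a fixed weight, and Efromovich (2001) studied its adaptive attainment. These asymptotic results give no comparison with $d_0$ that is valid for all $F$ at a given $n$.

This leaves open how much of the gain from smoothing a minimax estimator has to give up. We show that, in a wide range, it has to give up only a vanishing fraction. Given *any* estimator $\hat d$ for a sample size $m=m(n)\sim n$, we construct $d^*$ such that $G_n(F,d^*)>0$ for every continuous $F$, and

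$$G_n(F,d^*)\ \ge\ (1-o(1))\inf_{H\in N_K(F)}G_m(H,\hat d)-o\Big(\frac1{nK}\Big) \tag{1.5}$$

uniformly over densities bounded by a given constant. Here $K$ lies between $(\ln n)^c$ and $n^{1/2}(\ln n)^{-c}$, and $N_K(F)$ is a small set of smooth exponential tilts of $F$. Under (1.2) nothing more is assumed. Under (1.3) we need either that the density is at most a multiple of $\sqrt{F(1-F)}$, or that $\hat d$ agrees with $d_0$ in the tails. Under (1.4) we need the latter.

As a consequence, for each loss a single sequence of minimax estimators gains at least a multiple of $n^{-(2s+2)/(2s+1)}$ for bounded densities that are positive and $s$ times differentiable in the $L^2$ sense on some interval. Under (1.2), and under (1.3) with the above condition on the density, it attains the best second order constant among *all* estimators on Sobolev balls of every integer order, for all but countably many radii.

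In Section 2 we show that an estimator which is very rarely worse than $d_0$ can be made minimax. Section 3 constructs such estimators. In Section 4 we prove (1.5), and in Section 5 we apply it to smooth distribution functions.

## 2. Improving the best invariant estimator

Let $\Theta$ be the class of continuous distribution functions on $(0,1)$. We observe a sample $\mathbf X=(X_1,\dots,X_n)$ from $F\in\Theta$, with order statistics $\mathbf Y$. The action space $\mathscr A$ consists of the nondecreasing functions from $(0,1)$ into $[0,1]$, and $\mathscr A_n$ of those with values in $[\frac1{n+2},\frac{n+1}{n+2}]$. One of the three losses is fixed throughout.

Each loss can be written as $l(u,y)=\int_u^y(z-u)w(z)\,dz$, with $w(z)=2$, $1/(z(1-z))$ and $1/z^2$, respectively. Note that $w\ge1$. If $\varphi'=w$, then

$$l(u,x)-l(u,y)=\int_x^y(u-z)w(z)\,dz=(u-x)(\varphi(y)-\varphi(x))-l(x,y). \tag{2.1}$$

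The derivative of $l(u,y)$ with respect to $\varphi(y)$ is $y-u$. Hence $l(u,y)$ is convex in $\varphi(y)$, and $l(x,y)\le\frac12(\varphi(y)-\varphi(x))^2$. Also $L(F,d)\le n+2$ whenever $d$ has its values in $[\frac1{n+2},\frac{n+1}{n+2}]$.

Write $\Delta=E|X_1-X_2|$, which is positive on $\Theta$. The first lemma adapts the idea of Brown (1988) to these losses.

**Lemma 2.1.** *Let $n\ge1$, $\varepsilon=1/(4(n+2))$, and define $d_b$ by $\varphi(d_b(t))=\varphi(d_0(t))+\varepsilon(t-\bar X)$, where $\bar X$ is the sample mean. Then $d_b\in\mathscr A$ and, for all $F\in\Theta$,*

$$G_n(F,d_b)\ge\frac{\Delta}{32(n+2)^2}.$$

*Proof:* Since $\varphi'\ge1$ and $\varepsilon<1/(n+2)$, $d_b$ is well defined, and it is nondecreasing. Let $T\sim F$ be independent of $\mathbf X$. We have $E[T(2F(T)-1)]=\Delta/2$ and

$$(n+2)(F(T)-d_0(T))=2F(T)-1+\sum_i\{F(T)-1(X_i\le T)\}.$$

Therefore

$$(n+2)E[(T-\bar X)(F(T)-d_0(T))]=\frac\Delta2-E\big[X_1(F(X_1)-\tfrac12)\big]=\frac\Delta4 .$$

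Moreover $E(T-\bar X)^2\le E(T-X_1)^2\le\Delta$. By (2.1), the gain is at least $\varepsilon\Delta/(4(n+2))-\varepsilon^2\Delta/2$. $\square$

This small gain is enough to pay for rare failures of another estimator.

**Lemma 2.2.** *Let $n\ge40$ and let $d_1$ be a randomized estimator with values in $\mathscr A_n$ such that $P_F\{L(F,d_1)>L(F,d_0)\}\le n^{-16}$ for all $F\in\Theta$. Then there is a nonrandomized estimator $d^*(\mathbf Y,t)$ with values in $\mathscr A$ such that $G_n(F,d^*)>0$ for all $F\in\Theta$, and*

$$G_n(F,d^*)\ge(1-1/n)G_n(F,d_1)-5Bn^{-2}$$

*if $F$ has a density bounded by $B$.*

*Proof:* Let $A$ be the event that $|X_1-X_2|\ge n^{-3}$ and $|X_3-X_4|\ge n^{-3}$. Put $d_2=d_1$ on $A$ and $d_2=d_0$ otherwise, and define

$$\varphi(d^*(t))=E\big[(1-1/n)\varphi(d_2(t))+\varphi(d_b(t))/n\ \big|\ \mathbf Y\big].$$

This does not depend on $F$ and is nondecreasing in $t$. By convexity,

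$$G_n(F,d^*)\ge(1-1/n)G_n(F,d_2)+G_n(F,d_b)/n .$$

Markov's inequality gives $P(A)\le n^6\Delta^2$. So $d_2$ has larger loss than $d_0$ with probability at most $\min(n^{-16},n^6\Delta^2)\le n^{-5}\Delta$. Consequently

$$G_n(F,d^*)\ge\Delta\Big\{\frac1{32n(n+2)^2}-\frac{n+2}{n^5}\Big\}>0 .$$

If the density is bounded by $B$, then $P(A^c)\le4Bn^{-3}$, and hence $G_n(F,d_2)\ge G_n(F,d_1)-5Bn^{-2}$. $\square$

## 3. A class of minimax estimators

In this section we construct estimators to which Lemma 2.2 applies. We form a confidence set for the error of $d_0$ and correct $d_0$ by its smallest element. Choosing the smallest element of a confidence set is a familiar device (see e.g. Donoho (1995)). So is leaving a default estimate only when a smaller loss can be certified (see Trippe et al. (2021)).

We first fix the notation. Put $\lambda=\ln n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x$ times a fixed power of $\lambda$. These bounds are uniform in $F\in\Theta$ and in the objects $K$, $a$ and $\hat d$ introduced below. In Sections 3 and 4, $n$ exceeds a sufficiently large absolute constant $n_0$.

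Let $\mathscr K$ be the set of integers in $[\lambda^c,n^{1/2}\lambda^{-c}]$, and for $K\in\mathscr K$ put

$$\sigma_K=(\lambda nK)^{-1/2},\qquad \tau=\lambda^{(c-1)/2}n^{-3/4}\le\sigma_K .$$

None of the finitely many $\tilde O$ bounds below depends on $c\ge25$. We may therefore fix an absolute constant $c$ so large that, for all of them,

$$\tilde O(n^{-3/4})=o(\tau),\qquad\tilde O(n^{-1/2}K^{-1})=o(\sigma_K). \tag{3.1}$$

Let $M=\lfloor n^{1/2}\rfloor$ and $u_i=i/M$, and call $C_i=(u_{i-1},u_i]$ a *cell*. Let $\alpha=\lambda^{-10}$ under (1.2) and (1.3), and $\alpha=\lambda^{-1}$ under (1.4). Let $I$ be the union of the cells contained in $[\alpha,1-\alpha]$. Then $\int_Iw=O(\lambda)$ and $w\le2\lambda^{10}$ on $I$, while $w$ and $w'$ are $\tilde O(1)$ on $[\alpha/2,1-\alpha/2]$. We write

$$\langle g,h\rangle=\int_Ig(u)h(u)w(u)\,du,\qquad\|g\|^2=\langle g,g\rangle .$$

Put $v=\lfloor n\lambda^{-22}\rfloor$ and $m=n-3v$. We split the observations into a *training* sample $X_1,\dots,X_m$ and three samples of size $v$, called *reserve*, *pilot* and *validation*.

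We use one fact about the empirical measure $\mathbb U_r$ of $r$ independent uniform variables, $v/2\le r\le n$. W.o.p., every interval $A\subset[0,1]$, of length $|A|$, satisfies

$$\big|\mathbb U_r(A)-|A|\big|\le\lambda\sqrt{|A|/r}+\lambda^2/r . \tag{3.2}$$

This follows from Bernstein's inequality for intervals whose endpoints are multiples of $1/r$, a union bound and monotonicity.

Let $Q$ be the quantile function of $F$ and put $e(u)=(F-F_n)(Q(u))$. By (3.2) for the variables $U_i=F(X_i)$, w.o.p.

$$\sup|e|=\tilde O(n^{-1/2}),\qquad e(u)-e(u')=\tilde O(n^{-3/4})\ \text{ whenever }\ u-u'=\tilde O(n^{-1/2}). \tag{3.3}$$

Let $\mathscr D$ be the set of continuous functions $\delta$ on $[0,1]$ that are linear on each cell, vanish outside $I$, are bounded in absolute value by $2\lambda n^{-1/2}$, and make $u+\delta(u)$ nondecreasing. It is a compact convex polytope. For $\delta\in\mathscr D$ the function $d_\delta(t)=d_0(t)+\delta(d_0(t))$ belongs to $\mathscr A_n$.

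**Lemma 3.1.** *W.o.p. there is a $\delta_0\in\mathscr D$ with $\|\delta_0-e\|\le\tau$, and for all $\delta\in\mathscr D$,*

$$L(F,d_0)-L(F,d_\delta)\ge\langle\delta,e\rangle-\tfrac12\|\delta\|^2-\tau\|\delta\| . \tag{3.4}$$

*Proof:* Assume (3.2) for the $U_i$. Let $V(u)$ be their $\lceil nu\rceil$-th order statistic, with $V(0)=0$. Then $V(u)-u=e(V(u))+O(1/n)$. This is at most $2\lambda n^{-1/2}$ in absolute value, and by (3.3) it equals $e(u)+\tilde O(n^{-3/4})$.

Let $b(u)$ be the distance from $u$ to the complement of $I$. Let $\delta_0$ interpolate linearly the values

$$\delta_0(u_i)=\operatorname{median}\{-b(u_i),\,V(u_i)-u_i,\,b(u_i)\}.$$

As $V(u)$ and $u\pm b(u)$ are nondecreasing, $\delta_0\in\mathscr D$. On $I$ we have $\delta_0-e=\tilde O(n^{-3/4})$, except within distance $\tilde O(n^{-1/2})$ of the endpoints, where $\delta_0-e=\tilde O(n^{-1/2})$. Thus $\|\delta_0-e\|=\tilde O(n^{-3/4})\le\tau$.

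Now put $S(u)=d_0(Q(u))=u-e(u)+O(1/n)$. By (2.1), the left side of (3.4) is

$$\int_0^1\int_{S(u)}^{S(u)+\delta(S(u))}(u-z)w(z)\,dz\,du .$$

For $C_i\subset I$, let $\delta_i=\sup_{C_i}|\delta|$ and $g_i=w(u_i)(e(u_i)\delta-\delta^2/2)$. If $S(u)\in C_i$, then by (3.3) the inner integral is $g_i(S(u))+\tilde O(n^{-3/4})\delta_i$.

Let $\mu$ be the image of Lebesgue measure under $S$. For an interval $A\subset C_i$, the interval $S^{-1}(A)$ has length $\tilde O(n^{-1/2})$ and empirical measure $|A|+O(1/n)$. Hence $\mu(A)=|A|+\tilde O(n^{-3/4})$ by (3.2). On $C_i$ the function $g_i$ is a quadratic polynomial, whose supremum and variation are $\tilde O(n^{-1/2})\delta_i$. Integration by parts and (3.3) give

$$\int_{C_i}g_i\,d\mu=\int_{C_i}g_i\,du+\tilde O(n^{-5/4})\delta_i=\int_{C_i}(\delta e-\tfrac12\delta^2)w\,du+\tilde O(n^{-5/4})\delta_i .$$

Since $\delta$ is linear on cells, $\sum_i\delta_i\le2M\|\delta\|$. The total error is therefore $\tilde O(n^{-3/4})\|\delta\|$, and (3.4) follows. $\square$

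Let $q=\lfloor v/M\rfloor$. Order the first $Mq$ pilot observations, let $t_i$ be the $(iq)$-th smallest, and let $t_0=0$. Put $P_i=(F(t_{i-1}),F(t_i)]$. By (3.2), w.o.p. for all $i$,

$$F(t_i)=u_i+\tilde O(n^{-1/2}),\qquad M|P_i|=1+\tilde O(n^{-1/4}). \tag{3.5}$$

For $K\in\mathscr K$, divide $I$ into *blocks* $I_j$ of $\lceil M\lambda^{20}/K\rceil$ consecutive cells; the last block may be shorter. There are at most $2K\lambda^{-20}$ blocks, each of length at most $2\lambda^{20}/K$. Let $\Pi=\Pi_K$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, on the functions that are constant on blocks.

A *$K$-direction* is a random function $a$ on $I$ that has a constant value $a_i$ on each cell $C_i$, satisfies $\Pi a=0$, and is computed without the validation sample. It may depend on auxiliary randomization. With $F^{\rm val}$ the empirical distribution function of the validation sample, define the statistic

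$$Z(a)=\sum_{C_i\subset I}a_iW_i\,(F^{\rm val}-F_n)(t_i),\qquad W_i=\int_{C_i}w .$$

**Lemma 3.2.** *If $a$ is a $K$-direction, then w.o.p. $|Z(a)-\langle a,e\rangle|\le\sigma_K\|a\|$.*

*Proof:* Put $A(x)=\sum_ia_iW_i1(x\le t_i)$. Then

$$Z(a)-\langle a,e\rangle=\int A\,d(F^{\rm val}-F)+\sum_ia_i\int_{C_i}\{e(F(t_i))-e(u)\}w(u)\,du .$$

W.o.p. the last sum is $\tilde O(n^{-3/4})\|a\|$, by (3.3) and (3.5).

For the first term, condition on everything except the validation sample, and assume (3.5). The numbers $a_iW_i$ sum to zero over each block. So if $t_{i-1}<x\le t_i$ and $C_i\subset I_j$, then $A(x)$ is a partial sum over this one block, and

$$A(x)^2\le\int_{I_j}w\int_{I_j}a^2w=\tilde O(K^{-1})\int_{I_j}a^2w .$$

The set of these $x$ has probability $\tilde O(K^{-1})$ for each $j$, and $A$ vanishes elsewhere. Thus $\int A^2dF=\tilde O(K^{-2})\|a\|^2$ and $\sup|A|=\tilde O(1)\|a\|$. By Bernstein's inequality the first term is w.o.p. $\tilde O(n^{-1/2}K^{-1}+n^{-1})\|a\|$. Now use (3.1). $\square$

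**Lemma 3.3.** *Consider at most $n^2$ pairs $(K,a)$, where $a$ is a $K$-direction. There is a randomized estimator $d_1$ with values in $\mathscr A_n$ such that w.o.p., for all these pairs and all $y\ge0$,*

$$L(F,d_0)-L(F,d_1)\ge y\langle a,e\rangle-\tfrac12y^2\|a\|^2-7y\sigma_K\|a\| . \tag{3.6}$$

*In particular, $d_1$ satisfies the assumptions of Lemma 2.2.*

*Proof:* Let $\mathscr C$ be the set of $\delta\in\mathscr D$ with $|\langle a,\delta\rangle-Z(a)|\le2\sigma_K\|a\|$ for all pairs. Let $\hat\delta$ be its element of smallest norm, or $0$ if $\mathscr C$ is empty. Put $d_1=d_{\hat\delta}$ if $\|\hat\delta\|\ge4\tau$, and $d_1=d_0$ otherwise.

W.o.p. the conclusions of Lemmas 3.1 and 3.2 hold simultaneously for all pairs. Then $\delta_0\in\mathscr C$, and since $\mathscr C$ is convex, $\langle\hat\delta,\delta_0\rangle\ge\|\hat\delta\|^2$. So the right side of (3.4) at $\hat\delta$ is at least $\frac12\|\hat\delta\|^2-2\tau\|\hat\delta\|$. In both cases of the definition,

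$$L(F,d_0)-L(F,d_1)\ge\tfrac12(\|\hat\delta\|-4\tau)_+^2\ge y\|a\|(\|\hat\delta\|-4\tau)-\tfrac12y^2\|a\|^2 .$$

Finally, $\|a\|\|\hat\delta\|\ge\langle a,\hat\delta\rangle\ge\langle a,e\rangle-3\sigma_K\|a\|$. This gives (3.6), and the last assertion is the case $y=0$. $\square$

## 4. Comparison with an arbitrary estimator

Lemmas 2.2 and 3.3 give a minimax estimator for every choice of directions. In this section we extract a useful direction from an arbitrary estimator. We apply that estimator to a randomly tilted sample. The tilt is unknown to it, and this forces almost all of its average gain to come from the oscillating part of its correction to $d_0$.

A *competitor* is a measurable function $\hat d(x_1,\dots,x_m,t)$ with values in $[0,1]$; it need not be monotone in $t$. It is *trimmed* if $\hat d=d_0$ wherever $\min(d_0,1-d_0)<2/\ln m$, with $d_0$ computed from $x_1,\dots,x_m$. We say that $(F,\hat d)$ satisfies *condition* $(T_B)$ if $F$ has a density $f\le B$ and at least one of the following holds:

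(i) the loss is (1.2);

(ii) the loss is (1.3) and $f\le B\sqrt{F(1-F)}$;

(iii) $\hat d$ is trimmed.

For $K\in\mathscr K$ put $J=\lfloor K\lambda^{-4}\rfloor$ and $\rho=\lambda^3(K/n)^{1/2}\le n^{-1/4}$. Let $F_\theta$ be the distribution with $dF_\theta/dF$ proportional to $\exp\theta$, and define

$$N_K(F)=\Big\{F_\theta:\ \theta(x)=\sum_{k=1}^J\theta_k\cos\pi kx,\ \ \|\theta\|_\infty\le\rho\Big\}.$$

Fix $\hat d$ and $K$. The direction is constructed in three steps.

*The tilt.* Draw independent $\theta_1,\dots,\theta_J$, where $\theta_k$ has density $b_k^{-1}\cos^2(\pi x/(2b_k))$ on $[-b_k,b_k]$ and $b_k^2=\lambda^3K/(nk)$. Put $H=F_\theta$. We always have $\|\theta\|_\infty\le\sum b_k\le1$, so $dH/dF\le8$ and $\|\theta'\|_\infty\le\pi J$. Since $\sum b_k^2\le\lambda^4K/n$, Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that $\|\theta\|_\infty\le\rho$ w.o.p.

*The tilted sample.* Accept each training and reserve observation $x$ independently with probability $\exp(\theta(x)-\|\theta\|_\infty)$. Replace the rejected training observations by successive accepted reserve observations, and call the result $\tilde{\mathbf X}=(\tilde X_1,\dots,\tilde X_m)$. If the reserve runs out, take $a=0$.

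This has negligible probability, because $n\rho=o(v)$. In the analysis we may therefore extend the reserve to an infinite independent sequence, which changes the expectation of the right side of (3.6), for $y\le 1$, negligibly. Given $\theta$, the pairs $(X_i,\tilde X_i)$ are then i.i.d. and $\tilde X_i\sim H$. Let $H_m$ and $\tilde d_0$ be the empirical distribution function and the best invariant estimator based on $\tilde{\mathbf X}$.

*The direction.* Let $\eta(t)$ be $\hat d(\tilde{\mathbf X},t)-\tilde d_0(t)$, truncated to $[-\omega(t),\omega(t)]$, where

$$\omega=2\lambda\{\min(\tilde d_0,1-\tilde d_0)/n\}^{1/2}.$$

On each cell $C_i\subset I$, let $\hat\eta$ be the average of $\eta$ over the $q-1$ ordered pilot observations strictly between $t_{i-1}$ and $t_i$. Then

$$a=\hat\eta-\Pi\hat\eta \tag{4.1}$$

is a $K$-direction.

For the next four lemmas assume $(T_B)$, and assume that

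$$g=\inf_{H'\in N_K(F)}G_m(H',\hat d)$$

is positive. Write $\sigma=\sigma_K$, and let $C$ and the constants in $O(\cdot)$ depend only on $B$. Expectations include all auxiliary randomization.

From now on $\eta$ is regarded as a function of $u$, through $t=Q(u)$. Put $\tilde e(u)=(H-H_m)(Q(u))$. Since $dH/dF\le8$, (3.3) holds w.o.p. for $\tilde e$ too. Let $I^+=[n^{-1/2},1-n^{-1/2}]$ under (1.2) and (1.3), and $I^+=[\alpha/2,1-\alpha/2]$ under (1.4). Then $\int_{I^+}w=O(\lambda)$. We write $\langle\cdot,\cdot\rangle_+$ and $\|\cdot\|_+$ when $I$ is replaced by $I^+$, and put

$$D^2=E\|\eta\|_+^2,\qquad\mathcal E=\sigma D+\sigma^2 .$$

The functions $\eta,\hat\eta,e,\tilde e$ are bounded by $1$, so events of negligible probability contribute at most $\sigma^2$ to the expected inner products below.

**Lemma 4.1.** $E\langle\eta,\tilde e\rangle_+\ge g+\frac12D^2-C\mathcal E$.

*Proof:* Let $\Omega$ be the event that $\|\theta\|_\infty\le\rho$ and that (3.2) holds for the $H(\tilde X_i)$. Put $\Lambda=L(H,\tilde d_0)-L(H,\hat d)\le m+2$. Since $E(\Lambda\mid\theta)\ge g$ when $\|\theta\|_\infty\le\rho$, we have $E(\Lambda1_\Omega)\ge g-\sigma^2$.

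Consider first the part of the integral $\Lambda$ where $F(t)\notin I^+$. Under (1.4) it vanishes on $\Omega$, because $\hat d$ is trimmed and $\tilde d_0=F+O(n^{-1/4})$. Under (1.2) and (1.3),

$$l(u,y)\le\frac{(u-y)^2}{y(1-y)}=\frac{u^2}y+\frac{(1-u)^2}{1-y}-1 .$$

A binomial $(m,u)$ variable $N$ satisfies $E(N+1)^{-1}\le1/((m+1)u)$. Hence $E\{l(H(t),\tilde d_0(t))\mid\theta\}\le1/(m+1)$, and this part contributes at most $Cn^{-3/2}\le C\sigma^2$ to $E(\Lambda1_\Omega)$.

Now let $u=F(t)\in I^+$. On $\Omega$, (3.2) gives $|H(t)-\tilde d_0(t)|\le\omega(t)$, so the truncation moves $\hat d(t)$ towards $H(t)$ and does not increase the loss. For $|z-\tilde d_0(t)|\le\omega(t)$, the ratios $z/u$, $(1-z)/(1-u)$ and $w(z)/w(u)$ are $1+\tilde O(n^{-1/4})$, and so is $dH/dF$. Also $H-\tilde d_0=\tilde e+O(1/n)$ and $\omega=\tilde O(n^{-1/2})$. By (2.1),

$$\{l(H,\tilde d_0)-l(H,\hat d)\}\frac{dH}{dF}\le w(u)\big\{\eta\tilde e-\tfrac12\eta^2+\tilde O(n^{-3/4})|\eta|\big\}.$$

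Integrate over $I^+$, take expectations, and apply the Cauchy-Schwarz inequality and (3.1). $\square$

The next proof uses the integration by parts that underlies the van Trees inequality (see Gill and Levit (1995)).

**Lemma 4.2.** *We have*

$$E\int_{I^+\setminus I}\eta\tilde e\,w\,du=O(\mathcal E),\qquad|E\langle\Pi\hat\eta,\tilde e\rangle|\le C\sigma(E\|\hat\eta\|^2)^{1/2}.$$

*Proof:* Let $S_J$ denote the partial sum of order $J$ of the cosine series on $(0,1)$, and let $r_t=(1-S_J)1_{(0,t]}$. Then $\tilde e=e_1+e_2$, where, with $t=Q(u)$,

$$e_1(u)=\sum_{k=1}^J\frac{2\sin\pi kt}{\pi k}\,\xi_k,\qquad\xi_k=\int\cos\pi kx\ d(H-H_m),\qquad e_2(u)=\int r_t\,d(H-H_m).$$

Let $s_k$ be the logarithmic derivative of the density of $\theta_k$, evaluated at $\theta_k$. The $s_k$ are independent, with mean $0$ and variance $\pi^2/b_k^2$. The joint density of $(\theta,\tilde{\mathbf X})$ vanishes at $\theta_k=\pm b_k$, and its logarithmic derivative in $\theta_k$ is $s_k-m\xi_k$. Hence $E(\xi_k\mid\tilde{\mathbf X})=E(s_k\mid\tilde{\mathbf X})/m$, and

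$$E\big[E(e_1(u)\mid\tilde{\mathbf X})^2\big]\le\sum_{k=1}^J\frac4{k^2b_k^2m^2}\le\frac C{\lambda^2nK}.$$

The pilot sample is independent of $(\theta,\tilde{\mathbf X})$, and $\int_{I^+}w=O(\lambda)$. So every bounded function $h$ determined by $\tilde{\mathbf X}$, the pilot sample and $F$ satisfies

$$|E\langle h,e_1\rangle_+|\le C\sigma(E\|h\|_+^2)^{1/2}.$$

This applies to $h=\eta1_{I^+\setminus I}$ and to $h=(\Pi\hat\eta)1_I$. It remains to treat $e_2$.

In case (iii), $\eta$ vanishes outside $I$ w.o.p., and the first assertion is immediate. In the other cases it suffices to prove

$$E\int_{I^+\setminus I}e_2^2\,w\,du\le C\sigma^2. \tag{4.2}$$

For $x\ne t$,

$$r_t(x)=\sum_{k>J}\frac{\sin\pi k(t+x)+\sin\pi k(t-x)}{\pi k}.$$

The partial sums of this series are uniformly bounded, and together with Abel summation this gives $|r_t(x)|\le C/(1+J|x-t|)$. Also $Ee_2(u)^2\le(8/m)\int r_t^2f\,dx$. In case (i) this is at most $C/(nJ)$, so the left side of (4.2) is at most $C\alpha/(nJ)$.

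In case (ii) the function $\sqrt{F(1-F)}$ is Lipschitz with constant $B/2$, so $f(x)\le C(\sqrt{u(1-u)}+|x-t|)$. Therefore

$$Ee_2(u)^2\le\frac Cn\Big(\frac{\sqrt{u(1-u)}}J+\frac\lambda{J^2}\Big),$$

and the left side of (4.2) is at most $Cn^{-1}(\sqrt\alpha/J+\lambda^2/J^2)$. As $\alpha=\lambda^{-10}$, (4.2) holds in both cases.

For the second assertion it suffices to prove $E\|\Pi e_2\|^2\le C\sigma^2$. Put $A_j(x)=\int_{I_j}1(F(x)\le u)w(u)\,du$. Then

$$\int_{I_j}e_2w\,du=\int(A_j-S_JA_j)\,d(H-H_m).$$

The function $A_j$ is absolutely continuous, with

$$\int A_j'^2dx\le B\int_{I_j}w^2\le2B\lambda^{10}\int_{I_j}w .$$

By Parseval's identity, $\int(A_j-S_JA_j)^2dx\le(\pi J)^{-2}\int A_j'^2dx$. As the density of $H$ is at most $8B$,

$$E\|\Pi e_2\|^2=\sum_j\frac{E(\int_{I_j}e_2w)^2}{\int_{I_j}w}\le\frac{2K}{\lambda^{20}}\cdot\frac{C\lambda^{10}}{nJ^2}\le C\sigma^2.\qquad\square$$

**Lemma 4.3.** *We have*

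$$E\|\hat\eta\|^2\le(1+\tilde O(n^{-1/4}))D^2+\sigma^2,\qquad E\langle\hat\eta,\tilde e\rangle=E\langle\eta,\tilde e\rangle+O(\mathcal E).$$

*Proof:* Condition on $\theta$, $\tilde{\mathbf X}$ and the $t_i$. Assume (3.5), and (3.3) for $\tilde e$. For $C_i\subset I$ we then have $P_i\subset I^+$ and $W_i/|P_i|=(1+\tilde O(n^{-1/4}))w(u)$ for $u\in P_i$.

The value of $\hat\eta$ on $C_i$ is an average of $\eta$ over $q-1$ independent uniform points of $P_i$. Its mean is $\bar\eta_i=|P_i|^{-1}\int_{P_i}\eta$, and its variance is at most $\{(q-1)|P_i|\}^{-1}\int_{P_i}\eta^2$. Let $\bar\eta=\bar\eta_i$ on $C_i$. Conditionally,

$$\|\bar\eta\|^2\le(1+\tilde O(n^{-1/4}))\|\eta\|_+^2,\qquad E\|\hat\eta-\bar\eta\|^2=\tilde O(n^{-1/2})\|\eta\|_+^2 .$$

This proves the first assertion. It also shows that the conditional mean of $\langle\hat\eta,\tilde e\rangle$ is $\langle\bar\eta,\tilde e\rangle$. By (3.3) and (3.5),

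$$\bar\eta_i\int_{C_i}\tilde ew=\int_{P_i}\eta\tilde ew+\tilde O(n^{-3/4})\int_{P_i}|\eta| .$$

The union of these $P_i$ differs from $I$ by a set of measure $\tilde O(n^{-1/2})$. Over that set, the integral of $|\eta\tilde e|w$ is $\tilde O(n^{-3/4})\|\eta\|_+$. Thus $\langle\bar\eta,\tilde e\rangle=\langle\eta,\tilde e\rangle+\tilde O(n^{-3/4})\|\eta\|_+$, and the second assertion follows. $\square$

**Lemma 4.4.** *The direction (4.1) satisfies $E\langle a,e\rangle\ge g+\frac12D^2-C\mathcal E$.*

*Proof:* Lemmas 4.1–4.3 give this inequality with $\tilde e$ in place of $e$. Since $\Pi a=0$ and $\|a\|\le\|\hat\eta\|$, it suffices to show that $\zeta=e-\tilde e$ satisfies $E\|(1-\Pi)\zeta\|^2\le C\sigma^2$.

Let $F_m$ be the empirical distribution function of the training sample. For $u'<u$ and $A=(Q(u'),Q(u)]$,

$$\zeta(u)-\zeta(u')=(F_m-F_n)(A)+\{(H_m-H)-(F_m-F)\}(A).$$

The first term has second moment at most $(u-u')(1/m-1/n)$. Given $\theta$, the second is a centred average of the i.i.d. variables $1(\tilde X_i\in A)-1(X_i\in A)$. These vanish unless $X_i$ is rejected, which has conditional probability at most $2\|\theta\|_\infty$. Their second moment is therefore at most $2\|\theta\|_\infty(F(A)+H(A))$. As $E\|\theta\|_\infty\le2\rho\le\lambda^{-22}$, we obtain

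$$E(\zeta(u)-\zeta(u'))^2\le C\lambda^{-22}(u-u')/n .$$

Comparing $\zeta$ on each block with its value at the left endpoint gives

$$E\|(1-\Pi)\zeta\|^2\le\frac{C}{\lambda^{22}n}\cdot\frac{2\lambda^{20}}K\int_Iw\le C\sigma^2.\qquad\square$$

We come to the main result.

**Theorem 4.1.** *Consider one of the losses (1.2)–(1.4), let $n\ge n_0$, and let at most $n$ competitors for the sample size $m=n-3\lfloor n(\ln n)^{-22}\rfloor$ be given. There is a nonrandomized estimator $d^*(\mathbf Y,t)$ with values in $\mathscr A$ that has the following properties.*

*(a) $R(F,d^*)<R(F,d_0)$ for every $F\in\Theta$. In particular, $d^*$ is minimax.*

*(b) For each given competitor $\hat d$, each $K\in\mathscr K$, each $B$, and each $F$ such that $(F,\hat d)$ satisfies $(T_B)$,*

$$G_n(F,d^*)\ge\Big(1-\frac2{\sqrt{\ln n}}\Big)\inf_{H\in N_K(F)}G_m(H,\hat d)-\frac{C}{nK\sqrt{\ln n}}, \tag{4.3}$$

*where $C$ depends only on $B$.*

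*Proof:* Construct the direction (4.1) for every given competitor and every $K\in\mathscr K$. Apply Lemma 3.3 and then Lemma 2.2. This defines $d^*$ and proves (a).

If the infimum $g$ in (4.3) is not positive, (b) follows from (a). Otherwise put $\varepsilon=\lambda^{-1/2}$ and take expectations in (3.6) with $y=1-\varepsilon$. The exceptional event contributes negligibly, since both losses are at most $n+2$. By Lemma 4.3, $E\|a\|^2\le(1+\varepsilon/4)D^2+\sigma^2$. Together with Lemma 4.4 this gives

$$G_n(F,d_1)\ge(1-\varepsilon)g+\frac\varepsilon4D^2-C(\sigma D+\sigma^2)\ge(1-\varepsilon)g-\frac{C\sigma^2}\varepsilon .$$

Since $\sigma^2/\varepsilon=\varepsilon/(nK)$, Lemma 2.2 yields (4.3). $\square$

**Remark 4.1.** The set $N_K(F)$ in (4.3) cannot be replaced by $\{F\}$. Take the loss (1.2), for which $R(F,d_0)=1/(6(n+2))$. Let $F$ be uniform and $\hat d\equiv F$. The modified inequality would give $nR(F,d^*)\to0$. By contiguity, $n$ times the loss of $d^*$ would then tend in probability to $A^2/(2\pi^2)$ under the densities $1+An^{-1/2}\cos\pi x$. For large $A$ this contradicts minimaxity.

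## 5. Smooth distribution functions

In this section Theorem 4.1 is applied to smoothness classes. For an integer $s\ge1$ put $\beta_s=(2s+2)/(2s+1)$. Derivatives are understood in the weak sense.

Let $p\ge1$ be rational or infinite. Let $\mathscr S_{s,p}(P)$ be the class of $F\in\Theta$ whose density satisfies $\|f^{(s)}\|_{L^p(0,1)}\le P$. Under the loss (1.3) we also require $f\le P\sqrt{F(1-F)}$. Only those $P>0$ for which the class is nonempty are considered. The best second order constant on this class is

$$\Gamma_{s,p}(P)=\liminf_{n\to\infty}\ n^{\beta_s}\sup_d\ \inf_{F\in\mathscr S_{s,p}(P)}G_n(F,d)\in[0,\infty].$$

The supremum is over all competitors for sample size $n$ under (1.2) and (1.3), and over all trimmed ones under (1.4). They may depend on $s$, $p$ and $P$, and their risk outside the class is unrestricted.

**Theorem 5.1.** *For each of the losses (1.2)–(1.4) there is one sequence of nonrandomized estimators $d_n^*$, with values in $\mathscr A$, that has all of the following properties.*

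*(a) $R(F,d_n^*)<R(F,d_0)$ for every $n\ge1$ and every $F\in\Theta$, so $d_n^*$ is minimax.*

*(b) Let $s\ge1$, $B\ge1$ and $0\le x_0<x_1\le1$. Let $\mathscr F$ be the class of $F$ with a density $f\le B$ such that $f\ge1/B$ on $(x_0,x_1)$ and $\int_{x_0}^{x_1}(f^{(s)})^2\le B$. Then*

$$\liminf_{n\to\infty}\ n^{\beta_s}\inf_{F\in\mathscr F}G_n(F,d_n^*)>0 .$$

*(c) For all $s$, $p$ and $P$,*

$$\liminf_{n\to\infty}\ n^{\beta_s}\inf_{F\in\mathscr S_{s,p}(P)}G_n(F,d_n^*)\ \ge\ \sup_{P'>P}\Gamma_{s,p}(P'). \tag{5.1}$$

*The left side is positive if $p\ge2$. Under (1.2) and (1.3) it equals $\Gamma_{s,p}(P)$ for all but countably many $P$.*

*Proof:* Below we specify countably many sequences of competitors. Enumerate them, and for $n\ge n_0$ apply Theorem 4.1 to the first $n$. For $n<n_0$ take the estimator of Lemma 2.1. This gives (a).

For given $s$ we use (4.3) with $K=\lfloor n^{1/(2s+1)}\rfloor$, which lies in $\mathscr K$ for large $n$. Its last term is then $o(n^{-\beta_s})$. By Bernstein's inequality for trigonometric polynomials, the tilts in $N_K(F)$ satisfy

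$$\|\theta\|_\infty\le\rho,\qquad\|\theta^{(j)}\|_\infty\le(\pi J)^j\rho\le\pi^j/\lambda,\quad1\le j\le s .$$

So $dF_\theta/dF$ tends to $1$ in $C^s[0,1]$, uniformly. In (b) and (c), the derivatives of $f$ of order less than $s$ are uniformly bounded on the relevant interval, by Taylor's formula and $\int f\le1$. Leibniz's rule now shows two things for large $n$. If $F\in\mathscr S_{s,p}(P)$ and $P'>P$, then $N_K(F)\subset\mathscr S_{s,p}(P')$. If $F\in\mathscr F$, then $N_K(F)$ lies in the class $\mathscr F'$ defined as $\mathscr F$ with a fixed larger constant.

To prove (5.1), include for every $s$, $p$ and rational $P'$ a competitor that attains the supremum in the definition of $\Gamma_{s,p}(P')$, at sample size $m$, to within $m^{-2}$. Condition $(T_B)$ holds on $\mathscr S_{s,p}(P)$ for some $B$, and $m/n\to1$. So (4.3) shows that the left side of (5.1) is at least $\Gamma_{s,p}(P')$ for every rational $P'>P$. As $\Gamma_{s,p}$ is nonincreasing, (5.1) follows, and its right side is $\Gamma_{s,p}(P)$ for all but countably many $P$. Under (1.2) and (1.3) the left side is at most $\Gamma_{s,p}(P)$ by definition.

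For (b) we use the classical kernel calculation (cf. Falk (1983)). Choose a bounded even function $k$, supported by $[-1,1]$, with

$$\int k=1,\qquad\int y^jk(y)\,dy=0\quad(1\le j\le s),\qquad\int_0^1yk(y)\,dy=1 .$$

Then $r(y)=\int_{-\infty}^yk-1(y\ge0)$ vanishes outside $[-1,1]$, and $\int_0^1r=-1$. For rational $\gamma>0$ put

$$\delta(t)=\frac\gamma m\sum_{i=1}^mr\Big(\frac{t-X_i}h\Big),\qquad h=m^{-1/(2s+1)}.$$

Let $A$ be a closed interval with rational endpoints. Put $\hat d=d_0+\delta$ where $t\in A$ and both $d_0$ and $d_0+\delta$ lie in $[2/\ln m,1-2/\ln m]$, and put $\hat d=d_0$ elsewhere. These competitors are trimmed, and we include them for all $s$, $\gamma$ and $A$.

Take a nondegenerate $A\subset(x_0,x_1)$ and a sample from $H\in\mathscr F'$, with empirical distribution function $H_m$. Constants may now depend on $\mathscr F'$ and $A$. On $A$ we have $E\delta=\gamma b$, where $b(t)=\int\{H(t-hy)-H(t)\}k(y)\,dy$. Taylor's formula gives

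$$\sup_A|b|\le Ch^{s+1/2}=Cm^{-1/2},\qquad\int_Ab^2\le Ch^{2s+2}=Ch/m .$$

Since the densities $H'$ are equicontinuous on $(x_0,x_1)$, uniformly on $A$,

$$E[\delta(H-H_m)](t)=-\frac\gamma m\operatorname{Cov}\Big(r\Big(\frac{t-X_1}h\Big),1(X_1\le t)\Big)=\frac{\gamma h}m\{H'(t)+o(1)\},$$

and $E\delta^2\le\gamma^2(b^2+Ch/m)$. On $A$, $H$ is bounded away from $0$ and $1$. W.o.p. both $\delta$ and $H-H_m$ are $\tilde O(n^{-1/2})$ there, and then $\hat d=d_0+\delta$. By (2.1),

$$\begin{aligned}G_m(H,\hat d)&=\int_AE\big[\delta(H-H_m)-\tfrac12\delta^2\big]w(H)\,dH+\tilde O(n^{-3/2})\\&\ge\{\gamma/C-C\gamma^2-o(1)\}\,m^{-\beta_s}.\end{aligned}$$

For small $\gamma$, (4.3) now gives (b).

Finally, if $p\ge2$, the densities in $\mathscr S_{s,p}(P)$ are equicontinuous. Each is therefore at least $1/2$ on one of finitely many fixed intervals, and (b) shows that the left side of (5.1) is positive. $\square$

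**Remark 5.1.** By invariance, the results carry over to distributions on the real line through any fixed increasing homeomorphism onto $(0,1)$. The conditions then refer to the transformed density. With the logistic transformation, $d_n^*$ is minimax over all continuous distributions on the line. At every normal distribution its gain exceeds $n^{-1-\varepsilon}$ for each $\varepsilon>0$ and all large $n$.

**Remark 5.2.** The powers of $\ln n$ have not been optimized and $n_0$ is very large, so the construction is not meant for practical use. We do not claim that $d_n^*$ is admissible. Theorem 4.1 says nothing about gains of order $n^{-3/2}$ or smaller and, under (1.4), nothing about competitors that alter $d_0$ in the tails.
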